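\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A finite-sample theory of maximum likelihood\\ for arbitrary weighted infection graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for the edge weights of a directed graph from a single outbreak, in the reinforced contagion model of Khim and Loh. Their main theorem gives asymptotic normality of the maximum likelihood estimator, without a rate, on a fixed strongly connected graph. We prove a Berry--Esseen bound for the studentized estimator on every directed graph. For bounded covariates and parameters of fixed dimension, if the information after $k$ infections is at least $\lambda$ in each direction, the error is at most $\lambda^{-1/2}$ times logarithmic factors in $k$ and the maximum degree. The graph may be much larger than the outbreak, and the information need not converge or concentrate. When the information is of order $k$ and the vertices have comparable total outgoing weights, the rate is $(\log k)/\sqrt{k}$, and we show that this uniform rate is optimal. On a fixed graph, we prove that identifiability alone implies strong consistency and asymptotic normality. The main tool is a Stein coupling that deletes one case together with all the cases descended from it.
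\end{abstract}

\section{Introduction}

An epidemic is usually analyzed before it has settled into a stable pattern. Many regions may still be free of disease, and the distribution of cases over the others may reflect a few early transmissions. One would nevertheless like to know which features of a pair of regions promote transmission, and to attach a reliable margin of error to the answer.

Khim and Loh \cite{KL} proposed a model for this problem in which an edge transmits at a rate proportional to the number of cases at its source, multiplied by a weight that is log-linear in known covariates. Their main result \cite[Theorem 7]{KL} says that on a fixed strongly connected graph with nondegenerate covariates, the maximum likelihood estimator is consistent and $\sqrt{k}(\hat\beta_k-\beta_0)$ has a normal limit as the number $k$ of infections grows. The proof rests on the convergence of a P\'olya urn to a deterministic equilibrium. It does not cover reducible graphs, or outbreaks that have explored only a part of the graph. They name the finite-sample accuracy of confidence intervals as the main practical question left open.

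The related literature does not fill this gap. Random norming of estimators for birth processes goes back at least to Keiding \cite{Kei}, and growth rates for reducible branching processes and urns are studied in \cite{KS,Jan}, but these are limit theorems for a fixed model. Cloez and Zalduendo \cite{CZ} use Stein's method to obtain rates in central limit theorems for branching processes, assuming exponential convergence of the mean semigroup. General Berry--Esseen bounds for martingales \cite{Bol,FS} need the conditional variance to be close to a constant. We know of no earlier normal approximation for this estimator that is uniform over graphs.

Our main contribution is such an approximation. The graph enters the error bound only through the amount of information and the number of generations in the transmission tree. We show that the number of generations is at most polylogarithmic in $k$ and the maximum degree, whatever the topology. The bound justifies the usual confidence intervals under a condition that can be checked from the data. We also prove a matching lower bound when the information is of order $k$ and the outgoing weights are comparable. Finally, we replace the hypotheses of \cite[Theorem 7]{KL} by a necessary and sufficient condition.

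Section~\ref{secModel} describes the model. Section~\ref{secMLE} contains the results on the estimator, and Section~\ref{secLower} contains the lower bounds. Section~\ref{secDiscuss} lists some open questions. All proofs are in the Appendix.

\section{Background and problem setup}
\label{secModel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard Gaussian measure on $\R^d$. For a positive definite matrix $M$, let $\Gamma(M)$ be its Cholesky factor: the lower triangular matrix with positive diagonal such that $\Gamma(M)\Gamma(M)^\top=M$. The map $\Gamma$ is smooth, and
\begin{equation}
\Gamma(GMG^\top)=G\,\Gamma(M)
\label{eqnChol}
\end{equation}
whenever $G$ is lower triangular with positive diagonal. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

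\subsection{Stochastic spreading model}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph with $n$ vertices and maximum out-degree $\Delta$. Loops are allowed. Each edge $e$ has a known covariate $x_e\in\R^d$ and a weight $w(e)=\exp(x_e^\top\beta_0)$, where $\beta_0$ is unknown. We put $w(u,v)=0$ for non-edges, and
\[
B=\max_{e,f\in\mathcal{E}}\|x_e-x_f\|,\qquad \bar w(u)=\sum_v w(u,v).
\]
The first case occurs at a seed $v_1$, which has at least one outgoing edge. We treat the seed as fixed; a random seed, as in \cite{KL}, is handled by conditioning. For $s\ge2$, let $b_s(e)$ count the cases among the first $s-1$ that lie at the source of $e$. Given the past, the edge $e_s$ is drawn from the distribution
\begin{equation}
p_s(e)=\frac{b_s(e)w(e)}{\sum_f b_s(f)w(f)},
\label{eqnModel}
\end{equation}
and case $s$ occurs at its head $v_s$. The data are $\Ord_k=(v_1,e_2,\dots,e_k)$, where $k\ge2$. No connectivity assumption is made.

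\subsection{The transmission tree}
\label{subsecTree}

We use the embedding of Athreya and Karlin \cite{AK}. From its birth onward, each case at $u$ produces new cases at $v$ according to a Poisson process of rate $w(u,v)$, and all these processes are independent. Listing the cases in the order of their birth times $0=\tau_1<\tau_2<\cdots$ gives the model~\eqref{eqnModel}. Every case other than the first now has a parent, so the cases form a tree. Let $H_k$ be the largest depth among the first $k$ cases, the first case having depth $0$, and put
\[
h_k=(\E H_k^2)^{1/2}\ge1.
\]
The tree is used only in the analysis and need not be observed. We let $\F_s$ be generated by the edges and parents of the first $s$ cases, and write $\E_s=\E[\,\cdot\mid\F_{s-1}]$.

\subsection{Relation to adaptive designs}

The model~\eqref{eqnModel} is a multinomial regression whose design depends on earlier responses. Normal limits for such designs are usually derived from the stability condition of Lai and Wei \cite{LW}, which says that the information is asymptotically deterministic. Without some such condition, early noise can determine how much information is collected later, and studentized estimators can have non-normal limits. Stability may fail in our setting. What replaces it is the branching structure: in continuous time, a transmission affects only its own descendants, and each case has at most $H_k$ ancestors.

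\section{Maximum likelihood estimation}
\label{secMLE}

\subsection{Log-likelihood expression}

Up to an additive constant, the log-likelihood is the concave function
\[
\ell_k(\beta)=\sum_{s=2}^k\Big(x_{e_s}^\top\beta-\log\sum_e b_s(e)\exp(x_e^\top\beta)\Big).
\]
Let $J_k(\beta)=-\nabla^2\ell_k(\beta)$, and define $\xi_s=x_{e_s}-\E_s x_{e_s}$ and $\Sigma_s=\E_s[\xi_s\xi_s^\top]$. The score and the information at the true parameter are
\[
S_k=\nabla\ell_k(\beta_0)=\sum_{s=2}^k\xi_s,\qquad J_k=J_k(\beta_0)=\sum_{s=2}^k\Sigma_s.
\]
If $\ell_k$ has a unique maximizer $\hat\beta_k$, we define the observed information and the studentized estimator by
\[
\hat J_k=J_k(\hat\beta_k),\qquad T_k=\Gamma(\hat J_k)^\top(\hat\beta_k-\beta_0).
\]
Otherwise we set $\hat J_k=0$ and $T_k=0$. Thus $\|T_k\|^2$ is the Wald statistic, and the last coordinate of $T_k$ is the usual $t$-statistic for the last coefficient.

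\subsection{Existence and uniqueness}

When $J_k$ is invertible, let $U_k=\Gamma(J_k)^{-1}S_k$. A deterministic estimate reduces the study of $T_k$ to that of $U_k$:

\begin{proposition}
\label{propExist}
Suppose $J_k\succeq\lambda I$ with $\lambda>0$, and $B\|U_k\|\le\sqrt\lambda/6$. Then $\ell_k$ has a unique maximizer, and
\[
\|\hat\beta_k-\beta_0\|\le\frac{3\|U_k\|}{\sqrt\lambda},\qquad \|T_k-U_k\|\le\frac{CB\|U_k\|^2}{\sqrt\lambda}.
\]
\end{proposition}

The proof, in Appendix~\ref{appExist}, is the self-concordance argument of Bach \cite{Bach}.

\subsection{Finite-sample theory}

We now state the main result. For a number $\lambda>0$, define
\[
\eps=\frac{B}{\sqrt\lambda},\qquad L=1+\log(1+k\eps^2),\qquad \gamma=\eps\big(h_kL^{5/2}+\log k\big),
\]
and let $\mathcal{A}_\lambda$ be the event that $J_k\succeq\lambda I$ or $\hat J_k\succeq2\lambda I$.

\begin{theorem}
\label{thmMain}
For every graph, seed, set of covariates and parameter $\beta_0$, all $k\ge2$ and $\lambda>0$, and every open or closed half-space $K\subset\R^d$,
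\begin{equation}
\prob\big(\mathcal{A}_\lambda\cap\{T_k\in K\}\big)\le\Phi(K)+C\gamma,
\label{eqnMainOne}
\end{equation}
where $C$ depends only on $d$. Consequently,
\begin{equation}
|\prob(T_k\in K)-\Phi(K)|\le C\gamma+\prob(\mathcal{A}_\lambda^c).
\label{eqnMainTwo}
\end{equation}
Both bounds also hold when $K$ is a closed ball of positive radius centered at the origin, or its complement, with $C$ depending on $d$ and the radius.
\end{theorem}

The proof is in Appendix~\ref{appMain}. It uses a Stein coupling in the spirit of Chen and R\"ollin \cite{CR}. Deleting one case and its descendants produces another outbreak with exactly the original law, and the deleted score increment has mean zero given this new outbreak. The equality of laws lets us treat indicator functions without smoothing. This step is inspired by R\"ollin's observation that equal laws can replace exchangeability \cite{Rol}, and by the monotonicity argument of Shao and Zhang \cite{SZ}.

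To apply the theorem, we need to bound the height of the tree. Define
\[
\kappa=\frac{\max_u\bar w(u)}{\min_u\bar w(u)}\in[1,\infty],\qquad
\kappa_1=\frac{\max_u\bar w(u)}{\bar w(v_1)}\le\Delta\exp(B\|\beta_0\|).
\]

\begin{theorem}
\label{thmHeight}
With an absolute constant $C$,
\[
h_k\le C\log k\cdot\min\big\{\kappa,\ n,\ (\log k)\log(k\kappa_1)\big\}.
\]
\end{theorem}

The first two bounds adapt the counting and record arguments familiar from recursive trees \cite{Dev}. The third uses a percolation argument at each time scale. Combining the two theorems gives explicit rates for
\[
d_k=\sup_{K\text{ half-space}}|\prob(T_k\in K)-\Phi(K)|.
\]

\begin{corollary}
\label{corRates}
\begin{itemize}
\item[(a)] For every graph and every $\lambda>0$,
\[
d_k\le\frac{CB}{\sqrt\lambda}(\log k)^{9/2}\big(\log(k\Delta)+B\|\beta_0\|\big)+\prob\big(\lmin(J_k)<\lambda\big).
\]
\item[(b)] For every graph and every $\sigma>0$, with $C'$ depending only on $d$ and $B/\sigma$,
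\[
d_k\le C'\min\{\kappa,n\}\frac{\log k}{\sqrt k}+\prob\big(\lmin(J_k)<\sigma^2k\big).
\]
\item[(c)] For a fixed strongly connected graph whose covariates lie in no affine hyperplane, and fixed $\beta_0$, we have $d_k=O((\log k)/\sqrt k)$.
\end{itemize}
\end{corollary}

Theorem~\ref{thmHeight} and Corollary~\ref{corRates} are proved in Appendix~\ref{appHeight}. The hypotheses of part (c) are those of \cite[Theorem 7]{KL}. Part (a) allows the whole model to change with $k$. For example, suppose that $d$ is fixed, $B$ and $\|\beta_0\|$ are bounded, and $\Delta$ is at most polynomial in $k$. Then $T_k$ is asymptotically standard normal as soon as $\lmin(J_k)/(\log k)^{11/2}\to\infty$ in probability. In part (b), the probability term vanishes if, at every vertex with outgoing edges, the covariate of an outgoing edge drawn in proportion to its weight has covariance at least $2\sigma^2I$. This follows from the law of total covariance.

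\begin{remark}
The bound~\eqref{eqnMainOne} requires no knowledge of the law of $J_k$. Let $z$ be the upper $\alpha/2$ quantile of the standard normal distribution. Rotating the covariates and considering the last coordinate of $T_k$, we obtain for every $a\in\R^d$
\[
\prob\Big(\hat J_k\succeq2\lambda I\ \text{ and }\ |a^\top(\hat\beta_k-\beta_0)|>z\,(a^\top\hat J_k^{-1}a)^{1/2}\Big)\le\alpha+C\gamma.
\]
An analyst who reports the usual interval only when the observed information exceeds a preset threshold $2\lambda$ therefore reports a wrong interval with probability at most $\alpha+C\gamma$.
\end{remark}

\subsection{Asymptotic theory}

On a fixed reducible graph, the information in some directions may be only of order $\log k$, which is too little for Theorem~\ref{thmMain}. A separate argument covers this case too. Call an edge \emph{reachable} if its source is the seed or can be reached from the seed by a directed path.

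\begin{theorem}
\label{thmFixed}
Fix the graph, the seed, the covariates and $\beta_0$. If the covariates of the reachable edges lie in no affine hyperplane, then almost surely $\hat\beta_k$ exists for all large $k$ and converges to $\beta_0$, and
\[
T_k\longrightarrow\mathcal{N}_d(0,I)\quad\text{in distribution}.
\]
If they lie in an affine hyperplane, the parameter is not identifiable, and no consistent estimator exists.
\end{theorem}

The proof is in Appendix~\ref{appFixed}. On a strongly connected graph, $J_k/k$ converges to a deterministic positive definite matrix $I_\infty$ \cite{KL}, and we recover $\sqrt k(\hat\beta_k-\beta_0)\to\mathcal{N}_d(0,I_\infty^{-1})$.

\section{Lower bounds}
\label{secLower}

For independent observations, the Berry--Esseen rate is $k^{-1/2}$. Here, the early transmissions affect both the score and the eventual information, which can create a bias of order $(\log k)/\sqrt k$.

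\begin{theorem}
\label{thmLower}
There are two sequences of models indexed by $k$, each with $d=1$, $\beta_0=0$, $B\le4$ and $J_k\ge k-1$ surely, with the following properties.
\begin{itemize}
\item[(a)] In the first, the graphs are strongly connected, $\kappa=4$, and $d_k\ge c(\log k)/\sqrt k$ for all large $k$.
\item[(b)] In the second, $T_k$ converges in distribution to a law with nonzero mean.
\end{itemize}
\end{theorem}

The constructions are in Appendix~\ref{appLower}. Part (a) shows that the dependence on $k$ in Corollary~\ref{corRates}(b) is optimal. Part (b) shows that large information is not sufficient by itself, so the dependence on the height cannot be removed from Theorem~\ref{thmMain}.

\section{Discussion}
\label{secDiscuss}

Several questions remain. We have not tracked the dependence of the constants on $d$, or their numerical size, so our bounds do not certify coverage for a particular small data set. We do not expect the power of the logarithm in Corollary~\ref{corRates}(a) to be optimal. The graphs in Theorem~\ref{thmLower}(a) vary with $k$, and the logarithm may be removable for a fixed strongly connected graph. Finally, it would be useful to have uniform results when the order or the sources of the transmissions are unobserved, two settings also considered in \cite{KL}.

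\appendix

\section{Proof of Proposition~\ref{propExist}}
\label{appExist}

Changing the parameter by $u$ multiplies each probability in~\eqref{eqnModel} by a factor between $e^{-B\|u\|}$ and $e^{B\|u\|}$. A variance is the minimum over constants of the mean squared deviation, so for all $\beta$ and $u$,
\begin{equation}
e^{-B\|u\|}J_k(\beta)\preceq J_k(\beta+u)\preceq e^{B\|u\|}J_k(\beta).
\label{eqnSandwich}
\end{equation}
In particular, $\ell_k$ is strictly concave. We may assume $U_k\ne0$. Put $\Gamma=\Gamma(J_k)$, $\eps=B/\sqrt\lambda$ and $\phi(y)=\ell_k(\beta_0+\Gamma^{-\top}y)$. Then $\nabla\phi(0)=U_k$, and the eigenvalues of $-\nabla^2\phi(y)$ lie between $e^{-\eps\|y\|}$ and $e^{\eps\|y\|}$. On the sphere $\|y\|=3\|U_k\|$, we get $y^\top\nabla\phi(y)\le(1/3-e^{-1/2})\|y\|^2<0$. Hence $\phi$ has a unique maximizer $\hat y$, which lies inside this sphere. This gives the first bound.

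On the segment from $0$ to $\hat y$, we have $\|\nabla^2\phi+I\|\le C\eps\|U_k\|$. Since $\nabla\phi(\hat y)=0$, it follows that $\|\hat y-U_k\|\le C\eps\|U_k\|^2$. By~\eqref{eqnChol}, $T_k=\Gamma(-\nabla^2\phi(\hat y))^\top\hat y$, so $\|T_k-\hat y\|\le C\eps\|U_k\|^2$ as well. \qed

\section{Proof of Theorem~\ref{thmMain}}
\label{appMain}

Dividing the covariates by $\sqrt\lambda$ and multiplying the parameter by $\sqrt\lambda$ changes neither the process nor $T_k$. We therefore take $\lambda=1$, so that $\|\xi_s\|\le\eps$ and $\tr J_k(\beta)\le k\eps^2$ for all $\beta$. We may assume $k\eps^2\ge1$, since otherwise $\mathcal{A}_1$ is empty. We may also assume that $\gamma$ is smaller than a suitable constant. In particular,
\[
k^{-1/2}\le\eps\le1,\qquad L\le4\log k,\qquad \max\{\sqrt L,\sqrt{\log k}\}\le1/\eps.
\]
When $K$ is a ball or its complement, constants may depend on the radius. Throughout this section,
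\[
S=S_k,\quad J=J_k,\quad A_s=I+J_s,\quad A=A_k,\quad |y|_A=(y^\top A^{-1}y)^{1/2},
\]
with $S_1=0$ and $J_1=0$. The indices $s$ and $t$ run over $\{2,\dots,k\}$.

\subsection{Self-normalized bounds}

The following estimates are standard. Parts (a) and (b) follow \cite{LW}, and part (c) uses the method of mixtures \cite{PKL}.

\begin{lemma}
\label{lemSelf}
\begin{itemize}
\item[(a)] $\sum_s\tr(A_s^{-1}\Sigma_s)\le\log\det A\le dL$.
\item[(b)] For bounded martingale differences $\zeta_s\in\R^d$, we have $\E|\sum_s\zeta_s|_A^2\le\E\sum_s\tr(A_s^{-1}\E_s[\zeta_s\zeta_s^\top])$.
\item[(c)] For $0<\theta\le1/\eps$, we have $\E\exp(\theta|S|_A/2)\le C\exp(\theta^2+dL/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum the inequalities $\log\det A_{s-1}-\log\det A_s=\log\det(I-A_s^{-1}\Sigma_s)\le-\tr(A_s^{-1}\Sigma_s)$.

For (b), let $N_s$ be the partial sums. Since $A_s$ is $\F_{s-1}$-measurable and $A_s\succeq A_{s-1}$,
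\[
\E_s[N_s^\top A_s^{-1}N_s]\le N_{s-1}^\top A_{s-1}^{-1}N_{s-1}+\tr(A_s^{-1}\E_s[\zeta_s\zeta_s^\top]).
\]

For (c), the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E\exp(y^\top S-y^\top Jy)\le1$ whenever $\|y\|\le\theta$. Integrate over this ball and exchange the integral with the expectation. The ball contains the points $y=\theta A^{-1/2}z$ with $\|z\|\le1$, at which $y^\top Jy\le\theta^2$. A fixed fraction of these $z$ satisfy $y^\top S\ge\theta|S|_A/2$. Hence $\E[(\det A)^{-1/2}\exp(\theta|S|_A/2-\theta^2)]\le C$, and (a) finishes the proof.
\end{proof}

\subsection{Pruning the outbreak}

Fix $t$. From the infinite outbreak, delete case $t$ and all its descendants, and renumber the surviving cases in order. Infinitely many survive, because the first case has infinitely many children. Let $S^{(t)}$ and $J^{(t)}$ be the score and the information at $\beta_0$, computed from the first $k$ cases of the pruned outbreak.

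\begin{lemma}
\label{lemPrune}
The pair $(S^{(t)},J^{(t)})$ has the law of $(S,J)$, and $\E[\xi_t\mid S^{(t)},J^{(t)}]=0$. Given $\F_k$, the pruned outbreak continues according to~\eqref{eqnModel} from the survivors among the first $k$ original cases.
\end{lemma}

\begin{proof}
Use the Poisson processes of Section~\ref{subsecTree}. Let $s\ge t$. Given $\F_s$, the offspring born after $\tau_s$ to the survivors among the first $s$ cases, together with the descendants of these offspring, form a copy of the process started from those survivors. Taking $s=k$ gives the last claim. For $s=t$, the survivors are the first $t-1$ cases. The conditional law of the pruned outbreak given $\F_t$ therefore equals the conditional law of the original outbreak given $\F_{t-1}$. So the two outbreaks have the same law, and the pruned one is independent of $\xi_t$ given $\F_{t-1}$.
\end{proof}

Let $D_t$ be the number of deleted cases among the first $k$. Write
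\[
S^{(t)}=\tilde S^{(t)}+Y^{(t)},\qquad J^{(t)}=\tilde J^{(t)}+M^{(t)},
\]
where $\tilde S^{(t)}$ and $\tilde J^{(t)}$ are the contributions of the first $k-D_t$ cases of the pruned outbreak. These are $\F_k$-measurable. Given $\F_k$, the vector $Y^{(t)}$ is a sum of $D_t$ martingale differences whose conditional covariances add up to $M^{(t)}$.

For $s>t$, let $\iota_{ts}$ indicate that $s$ descends from $t$, and let $q_{ts}=\E_s\iota_{ts}<1$. Counting the ancestors of $s$ gives
\begin{equation}
\sum_{t<s}\iota_{ts}\le H_{s-1},\qquad\sum_{t<s}q_{ts}\le H_{s-1},\qquad\sum_tD_t\le kH_k.
\label{eqnAncestors}
\end{equation}
Let $a_{ts}$ and $\Sigma_{ts}$ be the mean and covariance of $\xi_s$ given $\F_{s-1}$ and $\iota_{ts}=0$. Note that $\|a_{ts}\|\le\eps q_{ts}$. If case $s$ survives, it contributes $\xi_s-a_{ts}$ to the pruned score and $\Sigma_{ts}$ to the pruned information. Hence
\[
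N^{(t)}:=S-\tilde S^{(t)}=\sum_{s\ge t}\eta_{ts},\qquad\text{where }\ \eta_{tt}=\xi_t,\quad\eta_{ts}=\iota_{ts}\xi_s+(1-\iota_{ts})a_{ts}\ \ (s>t).
\]
The $\eta_{ts}$ are martingale differences in $s$, and for $s>t$,
\begin{equation}
\E_s[\eta_{ts}\eta_{ts}^\top]=\E_s[\iota_{ts}\xi_s\xi_s^\top]+(1-q_{ts})a_{ts}a_{ts}^\top=\Sigma_s-(1-q_{ts})\Sigma_{ts}.
\label{eqnEtaCov}
\end{equation}
Since $J-\tilde J^{(t)}=\Sigma_t+\sum_{s>t}(\Sigma_s-(1-\iota_{ts})\Sigma_{ts})$, it follows that
\begin{equation}
\pm(J-\tilde J^{(t)})\preceq V^{(t)}:=\sum_{s\ge t}\E_s[\eta_{ts}\eta_{ts}^\top]+\sum_{s>t}|\iota_{ts}-q_{ts}|\,\Sigma_{ts}.
\label{eqnV}
\end{equation}

\begin{lemma}
\label{lemEta}
For each $s$ and each $y\in\R^d$,
\begin{gather}
\sum_{t\le s}\E_s[\eta_{ts}\eta_{ts}^\top]+\sum_{t<s}\E_s|\iota_{ts}-q_{ts}|\,\Sigma_{ts}\preceq(1+4H_{s-1})\Sigma_s,
\label{eqnEtaOne}\\
\E_s\Big(\sum_{t\le s}|y^\top\eta_{ts}|\Big)^2\le(1+4H_{s-1})^2\,y^\top\Sigma_sy.
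\label{eqnEtaTwo}
\end{gather}
\end{lemma}

\begin{proof}
Let $\sigma^2=y^\top\Sigma_sy$. We have $(1-q_{ts})a_{ts}=-\E_s[\iota_{ts}\xi_s]=-\E_s[(\iota_{ts}-q_{ts})\xi_s]$. By Cauchy--Schwarz,
\begin{equation}
(1-q_{ts})(y^\top a_{ts})^2\le q_{ts}\sigma^2.
\label{eqnA}
\end{equation}
By~\eqref{eqnAncestors} and~\eqref{eqnEtaCov}, the first sum in~\eqref{eqnEtaOne} is thus at most $(1+2H_{s-1})\Sigma_s$. The second is at most $2H_{s-1}\Sigma_s$, because $\E_s|\iota_{ts}-q_{ts}|=2q_{ts}(1-q_{ts})$ and $(1-q_{ts})\Sigma_{ts}\preceq\Sigma_s$.

Next,
\[
\sum_{t\le s}|y^\top\eta_{ts}|\le(1+H_{s-1})|y^\top\xi_s|+\sum_{t<s}(1-\iota_{ts})|y^\top a_{ts}|.
\]
The $t$th term of the last sum has conditional $L^2$ norm $(1-q_{ts})^{1/2}|y^\top a_{ts}|$. If $q_{ts}\le1/2$, this is at most $\sqrt2\,\E_s[\iota_{ts}|y^\top\xi_s|]$. Otherwise it is at most $\sqrt2\,q_{ts}\sigma$, by~\eqref{eqnA}. These norms add up to at most $2\sqrt2H_{s-1}\sigma$, and Minkowski's inequality gives~\eqref{eqnEtaTwo}.
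\end{proof}

We measure the relative change of the information by
\[
\omega_t=\tr(A^{-1}V^{(t)}),\qquad\delta_t=\min\{1,\ \omega_t+\tr(A^{-1}M^{(t)})\}.
\]
Stop the sum $Y^{(t)}$ just before the first step at which its accumulated conditional covariance $M$ would satisfy $\tr(A^{-1}M)>1$. This is a stopping time, since each conditional covariance is known one step ahead. Call the stopped sum $\bar Y^{(t)}$, and put $\bar S^{(t)}=\tilde S^{(t)}+\bar Y^{(t)}$. Then $\bar S^{(t)}=S^{(t)}$ when $\delta_t<1$, and
\begin{equation}
\E[S-\bar S^{(t)}\mid\F_k]=N^{(t)},\qquad
\E\big[|S-\bar S^{(t)}|_A^2\bigm|\F_k\big]\le|N^{(t)}|_A^2+\E[\delta_t\mid\F_k].
\label{eqnStopped}
\end{equation}
The errors in Stein's method will be expressed through
\[
N=\sum_tN^{(t)},\qquad Q=\sum_tN^{(t)}\xi_t^\top-J,\qquad
\Theta=\sum_t\E\big[\delta_t+|S-\bar S^{(t)}|_A^2\bigm|\F_k\big].
\]

\begin{lemma}
\label{lemErrors}
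We have
\[
\E|N|_A\le Ch_kL^{1/2},\qquad\E\|A^{-1/2}Q\|\le C\eps h_kL^{1/2},\qquad\E[(1+|S|_A)\Theta]\le Ch_kL^{5/2}.
\]
\end{lemma}

\begin{proof}
The vector $N$ is the sum over $s$ of the martingale differences $\sum_{t\le s}\eta_{ts}$. The $j$th column of $Q$ is the sum over $s$ of the vectors $\sum_{t\le s}\eta_{ts}\xi_t(j)$, each centered at its conditional mean. By~\eqref{eqnEtaTwo}, the conditional covariances are at most $(1+4H_k)^2\Sigma_s$ and $\eps^2(1+4H_k)^2\Sigma_s$, respectively. Lemma~\ref{lemSelf}(a) and (b) give the first two bounds.

The same two statements, with~\eqref{eqnEtaOne} and $A^{-1}\preceq A_s^{-1}$, give
\begin{equation}
\sum_t\E|N^{(t)}|_A^2\le Ch_kL,\qquad\sum_t\E\omega_t\le Ch_kL.
\label{eqnOmega}
\end{equation}
To control the information in the $D_t$ additional steps, we use the equality of laws. Let $\tilde A=I+\tilde J^{(t)}$. By~\eqref{eqnV}, $(1-\omega_t)A\preceq\tilde A\preceq(1+\omega_t)A$. Considering the cases $\omega_t\ge1$ and $\omega_t<1$ separately, we find
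\[
\delta_t\le\omega_t+2\min\{1,\tr(\tilde A^{-1}M^{(t)})\}\le\omega_t+3\big(\log\det(I+J^{(t)})-\log\det\tilde A\big).
\]
By Lemma~\ref{lemPrune}, the last bracket has the same expectation as $\log\det A-\log\det\tilde A$. This difference is at most $2d\omega_t$ when $\omega_t\le1/2$, and is always at most $dL$. Thus $\E\delta_t\le CL\,\E\omega_t$. With~\eqref{eqnStopped} and~\eqref{eqnOmega}, we obtain $\E\Theta\le Ch_kL^2$.

We also need a crude bound on the second moment. From $A\succeq I$, \eqref{eqnAncestors} and~\eqref{eqnEtaOne},
\[
\sum_t\delta_t\le\sum_t\big(\tr V^{(t)}+\eps^2D_t\big)\le Ck\eps^2H_k.
\]
The concatenated vector $(N^{(t)})_t$ is the terminal value of a martingale whose increments have squared norm $\sum_{t\le s}\|\eta_{ts}\|^2\le\eps^2(1+2H_k)$. Burkholder's inequality (Lemma~\ref{lemAux}(a)) gives $\E(\sum_t\|N^{(t)}\|^2)^2\le C(k\eps^2h_k)^2$. Hence $(\E\Theta^2)^{1/2}\le Ck\eps^2h_k\le Ce^Lh_k$.

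Finally, take $r=(d+6)\sqrt L$. Lemma~\ref{lemSelf}(c) with $\theta=\sqrt L\ge1$ gives
\[
\E(|S|_A-r)_+^2\le C\,\E e^{\theta(|S|_A-r)/2}\le Ce^{-2L}.
\]
By Cauchy--Schwarz, $\E[(1+|S|_A)\Theta]\le(1+r)\E\Theta+Ch_k\le Ch_kL^{5/2}$.
\end{proof}

\subsection{Changing the normalization}

Define the cutoff $\chi=\min\{1,(1+\log_2\lmin(J))_+\}$. It equals $1$ when $J\succeq I$ and $0$ when $\lmin(J)\le1/2$. Write $\Gamma=\Gamma(J)$ and $U=\Gamma^{-1}S$. Define $\chi^{(t)}$, $\Gamma^{(t)}$ and $U^{(t)}$ in the same way from $(S^{(t)},J^{(t)})$, and put $\bar U^{(t)}=\Gamma^{-1}\bar S^{(t)}$. A product containing a vanishing cutoff is read as zero. On $\{\chi>0\}$ we have $A\preceq3J$, so $\|\Gamma^{-1}y\|\le\sqrt3\,|y|_A\le\sqrt3\,\|y\|$.

\begin{lemma}
\label{lemCompare}
Let $f:\R^d\to\R$ and $F:\R^d\to\R^d$ have supremum norms and Lipschitz constants at most $C$. Then both
\[
\sum_t\E\big|\chi^{(t)}f(U^{(t)})-\chi f(\bar U^{(t)})\big|
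\quad\text{and}\quad
\sum_t\E\big\|\chi^{(t)}(\Gamma^{(t)})^{-\top}F(U^{(t)})-\chi\Gamma^{-\top}F(\bar U^{(t)})\big\|
\]
are at most $Ch_kL^{5/2}$.
\end{lemma}

\begin{proof}
We claim that each difference is at most $C\delta_t(1+|\bar S^{(t)}|_A)$. All the terms are bounded, so we may assume that $\delta_t\le1/10$ and that one of the cutoffs is positive. Then $\bar S^{(t)}=S^{(t)}$, and $\pm(J^{(t)}-J)\preceq V^{(t)}+M^{(t)}\preceq\delta_tA$. It follows that $J\succeq I/4$, so $A\preceq5J$ and
\[
\|\Gamma^{-1}J^{(t)}\Gamma^{-\top}-I\|\le5\delta_t\le1/2.
\]
Therefore $|\chi^{(t)}-\chi|\le C\delta_t$. By~\eqref{eqnChol}, $(\Gamma^{(t)})^{-1}=G\Gamma^{-1}$ for a matrix $G$ with $\|G-I\|\le C\delta_t$, and in particular $U^{(t)}=G\bar U^{(t)}$. This proves the claim. Now use
\[
\delta_t(1+|\bar S^{(t)}|_A)\le\delta_t(2+|S|_A)+|S-\bar S^{(t)}|_A^2
\]
and Lemma~\ref{lemErrors}.
\end{proof}

\subsection{Normal approximation of the score}

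Let $K$ be a closed half-space or a closed centered ball, and let $\psi(x)$ be the distance from $x$ to $K$. On the boundary of $K$, we define derivatives as limits from the interior of $K$. For a function $G$, write $R_G(x,y)=G(y)-G(x)-DG(x)(y-x)$. Since $\psi$ is convex, $R_\psi\ge0$.

\begin{lemma}
\label{lemStein}
There is a map $F:\R^d\to\R^d$, with supremum norm and Lipschitz constant at most $C$, such that for all $x$ and $y$,
\begin{gather*}
\tr DF(x)-x^\top F(x)=\ind_K(x)-\Phi(K),\\
\|R_F(x,y)\|\le C(1+\|x\|)\|y-x\|^2+CR_\psi(x,y).
\end{gather*}
For balls, $C$ is uniform over radii in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $K=\{x:a^\top x\le z\}$ with $\|a\|=1$. The bounded solution of $f'(u)-uf(u)=\ind_{\{u\le z\}}-\Phi(K)$ satisfies $|f|\le1$ and $|f'|\le1$ \cite[Lemma 2.3]{CGS}. Take $F(x)=af(a^\top x)$. For real $u$ and $v$,
\[
R_f(u,v)=\int_u^v\big(sf(s)-uf(u)\big)\,ds-R_{(\cdot-z)_+}(u,v),
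\]
and the integrand is at most $(1+|u|)|s-u|$ in absolute value. This proves the lemma for half-spaces.

Now let $K=\{x:\|x\|\le z\}$ and $p=\Phi(K)$. Take $F(x)=g(\|x\|)x$, where
\[
g(r)=r^{-d}e^{r^2/2}\int_0^r(\ind_{\{u\le z\}}-p)\,u^{d-1}e^{-u^2/2}\,du.
\]
Then $rg'+(d-r^2)g=\ind_{\{r\le z\}}-p$, which is the required equation. Changes of variables give
\[
g(r)=(1-p)\int_0^1s^{d-1}e^{r^2(1-s^2)/2}ds\quad(r\le z),\qquad
g(r)=\frac{p}{r^2}\int_0^\infty\Big(1+\frac{2s}{r^2}\Big)^{d/2-1}e^{-s}ds\quad(r\ge z).
\]
Thus $F$ is bounded and continuous, and its first two derivatives are bounded on each side of the sphere. When the sphere is crossed outward, $DF$ jumps by $-xx^\top/\|x\|^2$. Let $\nu$ be a smooth, compactly supported vector field that equals $x/\|x\|$ near the sphere. The derivative of $\psi\nu$ has the opposite jump, so $F+\psi\nu$ has a Lipschitz derivative, and $\|R_{F+\psi\nu}(x,y)\|\le C\|y-x\|^2$. To conclude, use $\psi(x)\le\|x\|$ in the identity
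\[
R_{\psi\nu}(x,y)=R_\psi(x,y)\nu(y)+\big(D\psi(x)(y-x)\big)\big(\nu(y)-\nu(x)\big)+\psi(x)R_\nu(x,y).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lemScore}
We have $\big|\E[\chi\,(\ind_K(U)-\Phi(K))]\big|\le C\eps h_kL^{5/2}$.
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lemStein}. By Lemma~\ref{lemPrune}, $\E[\xi_t^\top\chi^{(t)}(\Gamma^{(t)})^{-\top}F(U^{(t)})]=0$. Since $S=\sum_t\xi_t$ and $\|\xi_t\|\le\eps$, Lemma~\ref{lemCompare} gives
\[
\E[\chi U^\top F(U)]=\sum_t\E\big[\chi\,(\Gamma^{-1}\xi_t)^\top\big(F(U)-F(\bar U^{(t)})\big)\big]+O(\eps h_kL^{5/2}).
\]
Write $F(U)-F(\bar U^{(t)})=DF(U)(U-\bar U^{(t)})-R_F(U,\bar U^{(t)})$. Conditioning on $\F_k$ and using~\eqref{eqnStopped}, we see that the linear terms contribute
\[
\E\big[\chi\tr\big(DF(U)\Gamma^{-1}(J+Q)\Gamma^{-\top}\big)\big]=\E[\chi\tr DF(U)]+O(\eps h_kL^{1/2}),
\]
by Lemma~\ref{lemErrors}. By Lemma~\ref{lemStein}, the remainders contribute at most
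\[
C\eps\,\E[(1+|S|_A)\Theta]+C\eps\sum_t\E[\chi R_\psi(U,\bar U^{(t)})]
\]
in absolute value. It remains to bound the last sum by $Ch_kL^{5/2}$.

Let $\psi_1(x)=\int\psi(x+y)\,\Phi(dy)$ and $\psi_0=\psi-\psi_1$. Since $\psi$ is $1$-Lipschitz, $\psi_1$ has bounded second derivatives, and $\psi_0$ is bounded and Lipschitz. The terms involving $R_{\psi_1}$ add up to at most $C\E\Theta$. For the others, Lemma~\ref{lemPrune} gives $\E[\chi\psi_0(U)]=\E[\chi^{(t)}\psi_0(U^{(t)})]$. Together with~\eqref{eqnStopped}, this yields
\[
\sum_t\E[\chi R_{\psi_0}(U,\bar U^{(t)})]
=\sum_t\E\big[\chi\psi_0(\bar U^{(t)})-\chi^{(t)}\psi_0(U^{(t)})\big]+\E\big[\chi\,D\psi_0(U)\Gamma^{-1}N\big].
\]
Lemmas~\ref{lemCompare} and~\ref{lemErrors} bound the right-hand side by $Ch_kL^{5/2}$.
\end{proof}

\subsection{From the score to the estimator}

Let $r=(4d+4)\sqrt{\log k}$ and $\mathcal{B}=\{|S|_A\le r\}$. Lemma~\ref{lemSelf}(c) with $\theta=\sqrt{\log k}$ gives $\prob(\mathcal{B}^c)\le C/k\le C\eps$. Since $\gamma$ is small, we may assume $\eps r\le1/10$.

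We first show that $J\succeq I$ on $\mathcal{A}_1\cap\mathcal{B}$. Suppose $\hat J_k\succeq2I$, and put $u=\hat\beta_k-\beta_0$. Apply~\eqref{eqnSandwich} from either end of the segment between $\beta_0$ and $\hat\beta_k$. Since $\int_0^1e^{-sx}ds\ge1/(1+x)$ for $x\ge0$, we get
\[
r(u^\top Au)^{1/2}\ge u^\top S=\int_0^1u^\top J_k(\beta_0+su)u\,ds
\ge\frac{\max\{u^\top Ju,\,u^\top\hat J_ku\}}{1+\eps\|u\|}\ge\frac{u^\top Au}{2(1+\eps\|u\|)}.
\]
Thus $\|u\|\le2r(1+\eps\|u\|)$, which gives $\|u\|\le4r$. By~\eqref{eqnSandwich} again, $J\succeq e^{-4\eps r}\hat J_k\succeq I$.

On $\mathcal{A}_1\cap\mathcal{B}$, we therefore have $\chi=1$ and $\|U\|\le\sqrt2\,r$, and Proposition~\ref{propExist} gives $\|T_k-U\|\le C\eps\log k$. Let $K$ be any set in the statement of the theorem, and enlarge it to a set $K'$ of the same kind by moving its boundary a distance $C\eps\log k$. For a ball or its complement, the radius changes by a factor of at most two, since $\gamma$ is small. Lemma~\ref{lemScore} is unchanged by taking complements, so
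\[
\prob(\mathcal{A}_1\cap\{T_k\in K\})\le\E[\chi\ind_{K'}(U)]+\prob(\mathcal{B}^c)\le\Phi(K')+C\gamma\le\Phi(K)+C\gamma.
\]
This is~\eqref{eqnMainOne}. Applying it to $K$ and to its complement gives~\eqref{eqnMainTwo}. \qed

\section{The height of the transmission tree}
\label{appHeight}

\subsection{Proof of Theorem~\ref{thmHeight}}

\paragraph{The bound in terms of $\kappa$.}
Given the past, any particular earlier case is the parent of case $s$ with probability at most $\kappa/(s-1)$. Summing over possible lines of descent $1<s_1<\dots<s_j\le k$ gives
\[
\prob(H_k\ge j)\le\frac{(\kappa(1+\log k))^j}{j!}.
\]
This is at most $2^{-j}$ for $j\ge2e\kappa(1+\log k)$, so $h_k\le C\kappa\log k$.

\paragraph{The bound in terms of $n$.}
Given $\Ord_k$, the parents are independent, and the parent of case $s$ is uniform among the earlier cases at the source of $e_s$. Rank the cases at each vertex in order of birth. Reveal the ancestors of a given case one by one, going backward. Keep a counter for each vertex, initially equal to $k$, and whenever an ancestor lies at $u$, set the counter of $u$ to its rank. If this counter was $r$, the new rank is uniform on $\{1,\dots,r'\}$ for some $r'\le r-1$, so its mean is at most $r/2$. The product of the counters is therefore at least halved in expectation at each step, and it never falls below $1$. So $j$ steps are possible with probability at most $k^n2^{-j}$. A union bound gives $\prob(H_k\ge j)\le k^{n+1}2^{-j}$, and hence $h_k\le Cn\log k$.

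\paragraph{The bound in terms of $\kappa_1$.}
Since $H_k\le k$, we may assume $\log\kappa_1\le k$. Work in continuous time, scaled so that $\bar w(v_1)=1$ and $\max_u\bar w(u)=\kappa_1$. Let $W=(w(u,v))$ be the $n\times n$ weight matrix, and put $j=\lceil4\log_2k\rceil$.

A \emph{$\theta$-line of length $i$} is a sequence of $i+1$ cases, each of which after the first is a child of its predecessor, born at most $\theta$ after the predecessor's birth. Let $g_{i,\theta}(u)$ be the probability that a newborn case at $u$ starts such a line. It decreases in $i$, increases in $\theta$, and satisfies
\[
g_{i+1,\theta}(u)=1-\exp\big(-\theta\,(Wg_{i,\theta})(u)\big).
\]
Fix $\theta$ and write $g=g_{j,4\theta}$. Call a case at $u$ \emph{$\theta$-fast} if $g(u)>1/2$, and \emph{$\theta$-slow} otherwise. We make two claims about a newborn case.

\emph{(i) With probability at least $1-2^{-j}$, it starts no $\theta$-line of length $2j$ consisting of $\theta$-slow cases.}
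If $g(u)\le1/2$, then $1-\exp(-4\theta(Wg)(u))\le g(u)$ implies $\theta(Wg)(u)\le g(u)/2$. For a case at $u_0$, a first moment bound on the first $j$ steps shows that the probability of such a line is at most
\[
\sum\theta w(u_0,u_1)\cdots\theta w(u_{j-1},u_j)\,g(u_j)\le2^{-j},
\]
where the sum is over the paths with $g(u_i)\le1/2$ for all $i<j$.

\emph{(ii) If it is $\theta$-fast, then with probability at least $1-2^{-j}$ it has at least $k$ descendants within time $32j\theta$ of its birth.}
The $8\theta$-lines starting from the case form a multitype Galton--Watson tree with Poisson offspring. Keeping each edge independently with probability $1/2$ gives a copy of the tree of $4\theta$-lines. If $Z$ counts the $8\theta$-lines of length $j$, it follows that
\[
1/2<g(u)\le\E\min\{1,2^{-j}Z\}\le k2^{-j}+\prob(Z\ge k).
\]
Thus $\prob(Z\ge k)\ge1/4$. The children born in $3j$ successive time intervals of length $8\theta$ provide $3j$ independent copies of $Z$, all completed within time $32j\theta$. They are all smaller than $k$ with probability at most $(3/4)^{3j}\le2^{-j}$.

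Now consider the scales $\theta_i=2^i/(8\kappa_1)$, $i\ge0$, up to the first one exceeding $k^4$. There are $O(k)$ of them. No case is $\theta_0$-fast, because $g_{j,4\theta_0}\le4\theta_0\kappa_1=1/2$. Also $\E\tau_k\le k$, since the first case reproduces at rate $1$. Outside an event of probability $O(k^{-2})$, we therefore have $\tau_k\le k^4$, and the conclusions of (i) and (ii) hold at every scale for each of the first $k$ cases. The exceptional event contributes $O(1)$ to $\E H_k^2$.

Outside this event, cut any line of descent among the first $k$ cases into consecutive blocks of $2j$ generations. Consider a complete block lasting for time $D$, and let $\theta$ be the least scale with $\theta\ge D$. The block is a $\theta$-line, so by (i) it contains a $\theta$-fast case. Hence $\theta\ne\theta_0$, and $D>\theta/2\ge\theta_0$. By (ii), the time from the start of the block until $\tau_k$ is at most $D+32j\theta\le65jD$. Each complete block thus multiplies the time remaining until $\tau_k$ by at most $1-1/(65j)$. At the start of each complete block, this remaining time lies in $[\theta_0,k^4]$. So there are at most $1+65j\log(8\kappa_1k^4)$ complete blocks, and $H_k\le C(\log k)^2\log(k\kappa_1)$. \qed

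\subsection{Proof of Corollary~\ref{corRates}}

Part (a) is trivial if $\eps>1$. Otherwise $L\le4\log k$, and it follows from~\eqref{eqnMainTwo} and Theorem~\ref{thmHeight}. For (b), take $\lambda=\sigma^2k$, so that $L=1+\log(1+B^2/\sigma^2)$.

For (c), let constants depend on the model, and divide the first $k/2$ steps into $n$ periods of nearly equal length. After the first period, some vertex has at least $ck$ cases. Once a vertex has $ck$ cases, each of its outgoing edges has $p_s(e)\ge c'$ at all later steps $s\le k$. By a binomial tail bound, all its out-neighbors have $c''k$ cases one period later, except with exponentially small probability. By strong connectivity, with probability $1-O(e^{-ck})$ all the $p_s(e)$ with $k/2<s\le k$ are bounded below by a positive constant. The covariates lie in no affine hyperplane, so $\Sigma_s\succeq cI$ for these $s$. Now apply (b). \qed

\section{Consistency and asymptotic normality}
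\label{appFixed}

We prove Theorem~\ref{thmFixed}. Discard the vertices that cannot be reached from the seed. If $a^\top x_e$ is constant in $e$ for some $a\ne0$, then adding a multiple of $a$ to $\beta_0$ leaves~\eqref{eqnModel} unchanged. This proves the last assertion, and we assume from now on that no such $a$ exists. In this section, implicit constants may be random.

\subsection{Growth rates}

Let $Z_v(\tau)$ be the number of cases at $v$ at time $\tau$. The next lemma is of the type proved in \cite{KS,Jan}. We include a direct proof for our model.

\begin{lemma}
\label{lemGrowth}
There are deterministic $\rho_v,r_v\ge0$ and random $Y_v\in(0,\infty)$ such that $Z_v(\tau)\sim Y_v\tau^{r_v}e^{\rho_v\tau}$ almost surely as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Put $y_v(\tau)=\int_0^\tau Z_v$. Every vertex is eventually infected, so $y_v\to\infty$. The number of transmissions along $(u,v)$ up to time $\tau$ can be written as $P_{uv}(w(u,v)y_u(\tau))$, where $P_{uv}$ is a unit-rate Poisson process. Almost surely, $P_{uv}(x)=x+O(1+x^{2/3})$.

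We use induction over the strongly connected components, in topological order. A component without a cycle is a single vertex $v$. Either $v$ is the seed and $Z_v=1$, or $Z_v\sim\sum_uw(u,v)y_u$, which has the required form.

For a component with a cycle, let $M$ be the transpose of its weight matrix. Let $\rho_0>0$ be the Perron root of $M$, and $l$ a positive left Perron vector. The Perron--Frobenius theorem gives $e^{-\rho_0\tau}e^{\tau M}\to\Pi$, a matrix of rank one with positive entries. Let $y$ collect the $y_v$ in the component, and put $z=l^\top y$. Then, for large $\tau$,
\begin{equation}
y'=My+f+O(z^{2/3}),
\label{eqnODE}
\end{equation}
where $f$ counts the transmissions from earlier components. In the component of the seed, $f=0$, and we set $\rho=0$. In any other component, induction gives $f=\tau^re^{\rho\tau}(a+o(1))$, with deterministic $\rho$ and $r$ and a random nonzero vector $a\ge0$.

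Let $\bar\rho=\max\{\rho,\rho_0\}$. From $z'=(\rho_0+o(1))z+l^\top f$, we get $z\le e^{(\bar\rho+o(1))\tau}$. The error in~\eqref{eqnODE} is therefore $O(e^{3\bar\rho\tau/4})$, and we can apply variation of constants.
\begin{itemize}
\item If $\rho>\rho_0$, then $\tau^{-r}e^{-\rho\tau}y\to\int_0^\infty e^{-\rho s}e^{sM}a\,ds$, which has positive entries.
\item If $\rho=\rho_0$, then $\tau^{-r-1}e^{-\rho\tau}y\to\Pi a/(r+1)$, which has positive entries.
\item If $\rho<\rho_0$, then $e^{-\rho_0\tau}y$ converges to a multiple of the right Perron vector. Moreover, $(z^{1/3})'\ge\rho_0z^{1/3}/3-O(1)$ and $z\to\infty$. Hence $\liminf e^{-\rho_0\tau}z>0$, and the multiple is positive.
\end{itemize}
In each case, substituting into~\eqref{eqnODE} gives $Z_v=y_v'\sim\bar\rho\,y_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmFixed}}

By Lemma~\ref{lemGrowth}, $k=\sum_vZ_v(\tau_k)\sim Y\tau_k^re^{\rho\tau_k}$ with $Y>0$ and deterministic $\rho$ and $r$. If $\rho>0$, then $\tau_k\sim(\log k)/\rho$ and $e^{\rho\tau_k}\sim k/(Y\tau_k^r)$. If $\rho=0$, then all the $\rho_v$ vanish and $\tau_k\sim(k/Y)^{1/r}$. In both cases, almost surely
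\[
p_k(e)\sim Y_e\,a_k(e),\qquad a_k(e)=k^{\alpha_e}(\log k)^{\alpha_e'},
\]
with random $Y_e>0$ and deterministic exponents. Once the source of $e$ is infected, $sp_s(e)$ is bounded below. Hence $m_k(e):=\sum_{s=2}^ka_s(e)$ is at least of order $\log k$, and it is at most of order $k$.

List the edges in decreasing lexicographic order of $(\alpha_e,\alpha_e')$. Since the probabilities add up to one, the first edge $f_0$ has $a_k(f_0)=1$. Thus every $p_k(e)$ converges, and the limit of $p_k(f_0)$ is positive. Translate the covariates so that $x_{f_0}=0$, which does not change the model. Going through the list, select each covariate that is outside the span of its predecessors. This gives a basis $x_{f_1},\dots,x_{f_d}$ of $\R^d$. If the $j$th coordinate of $x_e$ in this basis is nonzero, then $e$ does not precede $f_j$, so $a_k(e)/a_k(f_j)$ has a finite limit.

Let $G_k$ be the deterministic matrix with columns $m_k(f_j)^{1/2}x_{f_j}$. Summing over unordered pairs of edges, we have
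\[
J_k=\sum_{\{e,f\}}m_k(e,f)\,(x_e-x_f)(x_e-x_f)^\top,\qquad m_k(e,f)=\sum_{s=2}^kp_s(e)p_s(f).
\]
If the $j$th coordinate of $x_e-x_f$ is nonzero, then $p_s(e)p_s(f)/a_s(f_j)$ has a finite limit, and hence so does $m_k(e,f)/m_k(f_j)$. Thus each vector $m_k(e,f)^{1/2}G_k^{-1}(x_e-x_f)$ converges. For the pair $\{f_j,f_0\}$, the limit is a nonzero multiple of the $j$th unit vector. Consequently,
\[
G_k^{-1}J_kG_k^{-\top}\longrightarrow\Lambda\quad\text{almost surely},
\]
where $\Lambda$ is positive definite and possibly random. Since $G_k^{-1}\to0$, Lemma~\ref{lemAux}(b) shows that $G_k^{-1}S_k$ converges stably to $\Lambda^{1/2}Z$, with $Z$ standard normal and independent of $\Lambda$.

Factor $G_k=\Gamma(G_kG_k^\top)O_k$, where $O_k$ is orthogonal. By~\eqref{eqnChol},
\[
U_k=\Gamma\big(O_kG_k^{-1}J_kG_k^{-\top}O_k^\top\big)^{-1}O_kG_k^{-1}S_k.
\]
Along any subsequence on which $O_k\to O$, this converges in distribution to $\Gamma(O\Lambda O^\top)^{-1}O\Lambda^{1/2}Z$, which is standard normal. By compactness, $U_k\to\mathcal{N}_d(0,I)$.

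Finally, apply Lemma~\ref{lemAux}(c) to the coordinates of $S_k$ in the chosen basis. Almost surely, $\|U_k\|^2=O(\log\log k)$, while $\lmin(J_k)$ is at least of order $\log k$. Proposition~\ref{propExist}, with $\lambda=\lmin(J_k)$, shows that $\hat\beta_k$ eventually exists, that $\hat\beta_k\to\beta_0$, and that $T_k-U_k\to0$, all almost surely. \qed

\section{Proofs for Section~\ref{secLower}}
\label{appLower}

\subsection{Proof of Theorem~\ref{thmLower}(a)}

The vertices are the seed and the triples $(i,\alpha,\sigma)$ with $1\le i\le k$, $\alpha\in\{0,1\}$ and $\sigma=\pm1$. The seed points to the four vertices with $i=1$. For $i<k$, the vertex $(i,\alpha,\sigma)$ points to the two vertices $(i+1,\alpha,\pm1)$. The vertices with $i=k$ point to the seed. An edge into $(i,\alpha,\sigma)$ has covariate $\alpha+(1+\alpha)\sigma$, and an edge into the seed has covariate $0$. All weights are $1$. The graph is strongly connected, $\kappa=B=4$, and none of the first $k$ cases has $i=k$.

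Let $\alpha_s$ and $\sigma_s$ be the labels of case $s$, for $2\le s\le k$. The $\sigma_s$ are independent fair signs, independent of the $\alpha_s$, and
\[
\pi_s:=\E_s\alpha_s=\frac{1+\sum_{i=2}^{s-1}\alpha_i}{s}.
\]
This is the classical P\'olya urn. We may therefore take the $\alpha_s$ to be independent Bernoulli$(P)$ variables given a uniform variable $P$ on $[0,1]$. We have $\E_sx_{e_s}=\pi_s$ and $\Sigma_s=v(\pi_s)$, where $v(p)=1+4p-p^2$ increases strictly from $1$ to $4$ on $[0,1]$. In particular, $J_k\ge k-1$. Substituting the formula for $\pi_s$ into the score gives
\[
S_k=\sum_{s=2}^k\big[(1+\alpha_s)\sigma_s+c_s(\alpha_s-P)\big]+(2P-1)\sum_{s=2}^k\frac1s,\qquad c_s=1-\sum_{i=s+1}^k\frac1i.
\]
Here $|c_s|\le1+\log(k/s)$, so $\sum_s|c_s|^3=O(k)$, and $k^{-1}\sum_sc_s^2\to\int_0^1(1+\log x)^2dx=1$. Given $P$, the bracketed terms are independent and centered. Their variances add up to $k(v(P)+o(1))$, and their third absolute moments add up to $O(k)$, uniformly in $P$.

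Let $g=\arctan$, and let $Z$ be standard normal. Conditionally on $P$, Lindeberg's replacement argument lets us substitute Gaussian variables for the bracketed terms in $\E g(S_k/\sqrt{kv(P)})$, at a cost of $O(k^{-1/2})$. Since $g$ is odd, a Taylor expansion in the conditional mean gives
\[
\E g\Big(\frac{S_k}{\sqrt{kv(P)}}\Big)=\frac{\log k}{\sqrt k}\bigg(\E g'(Z)\;\E\frac{2P-1}{\sqrt{v(P)}}+o(1)\bigg).
\]
The last expectation is negative, being the covariance of a strictly increasing and a strictly decreasing function of $P$.

Since $\E(\pi_s-P)^2=O(1/s)$, Minkowski's inequality gives $\E(J_k-kv(P))^2=O(k)$. Together with $\E S_k^2\le4k$, this yields $\E|U_k-S_k/\sqrt{kv(P)}|=O(k^{-1/2})$. Also $\E U_k^2=O(1)$, so Proposition~\ref{propExist} and Chebyshev's inequality give $\E|g(T_k)-g(U_k)|=O(k^{-1/2})$. Hence $|\E g(T_k)|\ge c(\log k)/\sqrt k$ for large $k$. On the other hand, integration by parts gives $|\E g(T_k)|=|\E g(T_k)-\E g(Z)|\le d_k\int g'=\pi d_k$. \qed

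\subsection{Proof of Theorem~\ref{thmLower}(b)}

Take a tree of depth $k$, rooted at the seed and directed away from it, in which a vertex of depth $i<k$ has $2k^{2i}$ children. All weights are $1$. Half of the edges leaving $u$ have covariate $\sigma_u$, and half have covariate $-\sigma_u$. We set $\sigma_u=2$ if $u$ has depth at least $k/2$ and the first $\lfloor k/2\rfloor$ covariates on the path to $u$ have negative sum. Otherwise, we set $\sigma_u=1$.

The signs of the $x_{e_s}$ are independent and fair, $\E_sx_{e_s}=0$, and $1\le\Sigma_s\le4$. With probability $1-O(1/k)$, each of the cases $2,\dots,k$ is a child of the preceding case. On this event, $\Sigma_s=\sigma_{v_{s-1}}^2+O(k^{-2})$. By the central limit theorem and Proposition~\ref{propExist},
\[
T_k\longrightarrow\frac{Z_1+\sigma Z_2}{\sqrt{1+\sigma^2}}\quad\text{in distribution},\qquad\sigma=1+\ind_{\{Z_1<0\}},
\]
where $Z_1$ and $Z_2$ are independent standard normal variables. The limit has mean $(2^{-1/2}-5^{-1/2})/\sqrt{2\pi}>0$. \qed

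\section{Auxiliary results}

We used the following forms of three classical martingale theorems.

\begin{lemma}
\label{lemAux}
Let $\zeta_s$ be uniformly bounded martingale differences in a Euclidean space. Put $N_k=\sum_{s\le k}\zeta_s$ and $V_k=\sum_{s\le k}\E_s[\zeta_s\zeta_s^\top]$.
\begin{itemize}
\item[(a)] \textup{(Burkholder \cite{Bur}.)} We have $\E\|N_k\|^4\le C\,\E(\sum_{s\le k}\|\zeta_s\|^2)^2$, with an absolute constant that does not depend on the dimension.
\item[(b)] \textup{(\cite[Corollary 3.1]{HH}, with the Cram\'er--Wold device.)} If $A_k\to0$ are deterministic matrices and $A_kV_kA_k^\top\to\Lambda$ in probability, then $A_kN_k$ converges stably to $\Lambda^{1/2}Z$, where $Z$ is standard normal and independent of $\Lambda$.
\item[(c)] \textup{(Stout \cite{Sto}.)} In dimension one, if $V_k\to\infty$ almost surely, then $N_k^2=O(V_k\log\log V_k)$ almost surely.
\end{itemize}
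\end{lemma}

\end{document}
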